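\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\bf The Value of Partial Support Information in\\ Compressed Sensing from Random Fourier Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many random Fourier samples are needed to approximate a signal when each coefficient has a prior probability $\pi_i$ of being significant. The governing quantity is the description length $L_\pi(S)=\sum_{i\in S}\log(1/\pi_i)$ of the support. Suppose that $\sum_i\pi_i\le k$ and that we take $n\ge C_\varepsilon k\log(k/\delta)$ independent samples of an arbitrary fixed signal. We give a polynomial-time decoder whose squared error is, with probability $1-\delta$, at most $(1-\varepsilon-\kappa L_\pi(S)/n)^{-1}$ times the energy outside $S$, for every set $S$ of size at most $k$ for which this factor is positive. Here $\kappa=1$ for the discrete Fourier transform in fixed dimension, and $\kappa=2$ for the cosine and Walsh--Hadamard transforms. Versions hold with noise and for all bounded orthonormal systems. For every sparse prior whose description length concentrates at its mean $H$, we show that approximation within a factor $F$ from noisy samples asymptotically requires $\kappa H/(F-1)$ samples, and that $F$ times this number suffices when $H\gg k\log k$. In particular, the constant $\kappa$ is optimal.
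\end{abstract}

\section{Introduction}

Compressed sensing reconstructs a nearly sparse vector $x\in\C^N$ from $n\ll N$ linear measurements. In many applications the measurements are point samples of a function, and $x$ is its vector of Fourier or cosine coefficients. Something is usually known in advance about the positions of the large coefficients. In speech, for instance, they tend to lie at low frequencies, or where they were a moment earlier.

The standard way to use such knowledge is to reduce the penalty on a support estimate $\widetilde T$ \cite{VL,FMSY}. Ghadermarzy, Mansour and Y{\i}lmaz \cite{GMY} combined this idea with $\ell_p$ minimization, $0<p<1$. They proved that their sufficient condition for recovery becomes weaker when more than half of $\widetilde T$ is correct, and they applied the method to randomly subsampled audio in the cosine basis. Their condition is a restricted isometry condition, so it does not answer the question raised by that experiment: \emph{how many samples does a given piece of support information save?} Precise answers are known for Gaussian matrices. Their proofs use the independence of the matrix entries, which Fourier sampling lacks.

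In this paper we treat the question for Fourier-type samples and general priors. The support information is a vector $\pi\in(0,1]^N$ with $\sum_i\pi_i\le k$, which we call a \emph{prior of order $k$}. It need not be correct in any sense. The \emph{description length} of a set $S$ is
\[
L_\pi(S):=\sum_{i\in S}\log\frac1{\pi_i},
\]
with natural logarithms throughout. For each fixed $x$, from $n\ge C_\varepsilon k\log(k/\delta)$ independent noise-free samples, our decoder returns with probability $1-\delta$ a vector $\hat x$ such that
\begin{equation}\label{intro}
\Big(1-\varepsilon-\frac{\kappa L_\pi(S)}{n}\Big)\|\hat x-x\|_2^2\le\|x_{S^c}\|_2^2\qquad\text{for all }|S|\le k .
\end{equation}
The constant $\kappa$ is $1$ for complex Fourier samples and $2$ for cosine or Walsh--Hadamard samples. In each case, two real numbers are measured per unit of description length. We also prove a lower bound for each sufficiently regular sparse prior, which shows that $\kappa$ cannot be reduced in the noisy form of \eqref{intro}.

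Section 2 recalls earlier results. Section 3 states our theorems and compares them with weighted $\ell_p$ recovery and with Gaussian measurements. Section 4 describes the decoders, and Section 5 applies them to the two kinds of support information used for audio in \cite{GMY}. The proofs are in Sections 6 and 7.

\section{Previous Work}

We write $z_S$ for the vector that agrees with $z$ on $S$ and vanishes elsewhere. The results of this section serve only for comparison.

\subsection*{Recovery by Weighted $\ell_p$ Minimization}

Let $T_0$ index the $k$ largest entries of $x$, and let $|\widetilde T|=\rho k$ and $|\widetilde T\cap T_0|=\alpha\rho k$. For $0\le\omega\le1$, the decoder $\bigtriangleup_{p,w}$ minimizes $\omega^p\|z_{\widetilde T}\|_p^p+\|z_{\widetilde T^c}\|_p^p$ subject to $\|Az-y\|_2\le\epsilon$.

\begin{thm}[\cite{GMY}; \cite{FMSY} for $p=1$]\label{gmy}
Let $x\in\mathbb R^N$ and $\|y-Ax\|_2\le\epsilon$, and put $D=(\omega^p+(1-\omega^p)(1+\rho-2\alpha\rho)^{1-p/2})^{2/p}$. Let $b\in\frac1k\Z$ with $b>1$ and $b\ge(1-\alpha)\rho$. If the restricted isometry constant of $A$ of order $(b+1)k$ is less than $(b^{2/p-1}-D)/(b^{2/p-1}+D)$, then the output $\hat x$ of $\bigtriangleup_{p,w}$ satisfies
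\[
\|\hat x-x\|_2^p\le C_1\epsilon^p+C_2k^{p/2-1}\big(\omega^p\|x_{T_0^c}\|_p^p+(1-\omega^p)\|x_{\widetilde T^c\cap T_0^c}\|_p^p\big).
\]
\end{thm}

\begin{rem}
For $\omega<1$ we have $D<1$ exactly when $\alpha>1/2$. For random Fourier rows, the restricted isometry bound of \cite{HR} asks for order $k\log^2k\log N$ samples, so with fixed parameters the support estimate affects only an unspecified constant. The weighted theory of \cite{RW} for bounded orthonormal systems also carries several logarithmic factors.
\end{rem}

\subsection*{Recovery from Gaussian Measurements}

As $k/N\to0$, $\ell_1$ minimization recovers a fixed $k$-sparse vector from about $2k\log(N/k)$ real Gaussian measurements \cite{DT}, and its worst-case sensitivity to noise is known \cite{DMM}. Thresholds and sample bounds for weighted $\ell_1$ minimization with Gaussian matrices are given in \cite{KXAH,MS,BW}.

\subsection*{Recovery from Fourier Samples without a Prior}

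Cand\`es and Plan \cite{CP} recover a fixed sparse vector from $O(k\log N)$ random samples of a bounded orthonormal system. Their error bound for other vectors involves the $\ell_1$ norm of the tail and additional logarithms. Bounds in terms of the $\ell_2$ norm of the tail were obtained by Indyk and Kapralov \cite{IK}, from $O_d(k\log N)$ structured samples in dimension $d$, and by Nakos, Song and Wang \cite{NSW}, from $O(k\log k\log N)$ random samples in any dimension. Both assume a polynomially bounded signal-to-noise ratio. See \cite{CL} for recent fast decoders in every dimension. These bounds involve no prior, and they are stated up to constant factors.

\section{Main Results}

\subsection{Recovery with a Support Prior}

An \emph{ensemble with coherence $\mu$} is a random vector $a\in\C^N$ with $\E\,aa^*=I$ and $\max_i|a_i|^2\le\mu$ almost surely. The coordinates of $a$ are then orthonormal in $L^2$. We observe $n$ independent copies $(a^j,y^j)$ of a pair $(a,y)$, where
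\[
y=a^*x+e,\qquad \E\,ae=0,\qquad \E|e|^2=\nu^2<\infty .
\]
The signal $x\in\C^N$ is fixed and arbitrary. Any independent centered noise of finite variance is allowed. We measure errors by
\[
R(z):=\E|y-a^*z|^2=\|x-z\|_2^2+\nu^2,\qquad\text{so that}\qquad R(x_S)=\|x_{S^c}\|_2^2+\nu^2 .
\]
The three \emph{standard ensembles} are the following, with $t$ uniformly distributed in each case.
\begin{itemize}
\item \emph{Fourier in dimension $d$:} $a$ lists the characters of $\Z_{q_1}\times\dots\times\Z_{q_d}$ at $t$, and $\mu=1$.
\item \emph{Walsh--Hadamard:} $a$ lists the characters of $\Z_2^{\log_2N}$ at $t$, and $\mu=1$.
\item \emph{Cosine:} $t\in\{0,\dots,N-1\}$, $a_0=1$, and $a_i=\sqrt2\cos\frac{\pi i(2t+1)}{2N}$ for $1\le i<N$, and $\mu=2$.
\end{itemize}
The leading constant in our bounds comes from the following property.

\begin{dfn}\label{type}
Let $1\le\kappa\le2\mu$ and $B\ge1$. An ensemble is of \emph{type $(\kappa,B)$} if every square-integrable complex random variable $f$, which may depend on $a$, satisfies
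\[
\sum_{i}\Delta_i(f)^2\le B\,\E|f|^2,\qquad\text{where}\quad \Delta_i(f):=\Big(\E\exp\big(\re(a_if)-\tfrac\kappa4|f|^2\big)-1\Big)_+ .
\]
\end{dfn}

Informally, whatever $f$ is, most coordinates of $a$ behave like sub-Gaussian variables independent of $f$.

\begin{prop}\label{types}
(i) Every ensemble with coherence $\mu$ is of type $(2\mu,1)$. In particular, the Walsh--Hadamard ensemble is of type $(2,1)$.\\
(ii) The Fourier ensemble in dimension $d$ is of type $(1,B_d)$, with $B_d$ depending only on $d$.\\
(iii) The cosine ensemble is of type $(2,B)$, with $B$ an absolute constant.
\end{prop}

Our main theorem concerns two decoders, $\bigtriangleup_\pi$ and $\bigtriangleup_\pi^0$, which are defined in Section 4. They use polynomially many arithmetic operations and exponentials, return $2k$-sparse vectors, and need no estimate of $\nu$ or of the tail of $x$.

\begin{thm}\label{main}
Consider an ensemble with coherence $\mu$ and of type $(\kappa,B)$. Let $1\le k\le N$ be an integer, let $\pi$ be a prior of order $k$, and let $\varepsilon,\delta\in(0,\frac12)$. Put $C=C_0B\varepsilon^{-16}$, where $C_0$ is a sufficiently large absolute constant. For a fixed $x\in\C^N$ define
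\begin{equation}\label{Omega}
\Omega:=\min_S\ \frac{\|x_{S^c}\|_2^2+\nu^2}{1-\varepsilon-\kappa L_\pi(S)/n},
\end{equation}
where the minimum is over all $|S|\le k$ for which the denominator is positive.
\begin{enumerate}
\item[(i)] If $n\ge C\mu k\log(k/\delta)$, then with probability at least $1-\delta$ the output $\hat x$ of $\bigtriangleup_\pi$ satisfies
\[
\|\hat x-x\|_2^2+\nu^2\le\Omega .
\]
\item[(ii)] If $n\ge C\mu k\log(1/\delta)$, then with probability at least $1-\delta$ the output $\hat x$ of $\bigtriangleup^0_\pi$ satisfies
\[
\|\hat x-x\|_2^2+\nu^2\le\max\{\Omega,\ \delta(\|x\|_2^2+\nu^2)\}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
If $\nu=0$ and $x$ is supported on $S$, $|S|\le k$, then under the hypothesis of (i) recovery is exact once $n>\kappa L_\pi(S)/(1-\varepsilon)$. The length $N$ enters only through $L_\pi$. We have not optimized $C$, and the decoders are not tuned for practical use.
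\end{rem}

\begin{rem}
The requirement of order $k\log k$ samples in (i) is necessary in general, even when the support is known. For the Fourier ensemble on $\Z_N$ with $k\mid N$, let $x$ be supported on the multiples of $N/k$. Then $a^*x$ is an arbitrary function of $t\bmod k$, so exact recovery requires a sample in each of the $k$ residue classes. After $n$ samples, the expected fraction of classes not yet seen is $(1-1/k)^n$. This also explains the second term in (ii).
\end{rem}

\subsection{Optimality for a Given Prior}

Now let the prior be correct: $S$ is random and contains each $i$ independently with probability $\pi_i$. Put
\[
\bar k:=\sum_i\pi_i=\E|S|,\qquad H:=\sum_i\pi_i\log\frac1{\pi_i}=\E L_\pi(S).
\]
The Shannon entropy of $S$ lies between $H$ and $H+\bar k$. We call a sequence of priors \emph{regular} if
\[
\bar k\to\infty,\qquad H/\bar k\to\infty,\qquad \sum_i\pi_i\log^2\frac1{\pi_i}=o(H^2).
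\]
By Chebyshev's inequality, $|S|/\bar k\to1$ and $L_\pi(S)/H\to1$ in probability. The uniform prior is regular whenever $\bar k\to\infty$ and $\bar k=o(N)$.

\begin{thm}\label{optimal}
Take one of the standard ensembles, with $\kappa=1$ for Fourier in a fixed dimension and $\kappa=2$ for the other two. Take a regular sequence of priors and fix $F>1$.
\begin{enumerate}
\item[(i)] Suppose that $\limsup n/H<\kappa/(F-1)$. Then there are amplitudes $c_i\ge0$ such that, for the signal $x_i=c_i1_{\{i\in S\}}$ and Gaussian noise with $\nu=1$, every decoder satisfies
\[
\Prob\big(R(\hat x)\le F\,R(x_S)\big)\to0 .
\]
For this signal, $R(0)$ is bounded in probability.
\item[(ii)] Suppose that $\liminf n/H>F\kappa/(F-1)$. Let $x$ be any signal, which may depend on $S$ but is chosen before the samples are drawn. With suitable parameters and with probability tending to $1$, the decoder $\bigtriangleup_\pi^0$ achieves
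\[
R(\hat x)\le\max\{F\,R(x_S),\ o(1)R(0)\}.
\]
If also $H/(\bar k\log\bar k)\to\infty$, then $\bigtriangleup_\pi$ achieves $R(\hat x)\le F\,R(x_S)$ with probability tending to $1$.
\end{enumerate}
\end{thm}

The two bounds differ by the factor $F$. They therefore determine the order of the sample complexity for every $F$, and its leading constant as $F\downarrow1$. In particular, $\kappa$ in \eqref{Omega} cannot be replaced by a smaller number, whatever the dependence of $C$ on $\varepsilon$. We do not determine the exact constant for fixed $F$.

\begin{rem}
For a prior with dependent coordinates, $L_\pi$ cannot be replaced by the joint entropy. In the Walsh--Hadamard ensemble, let $x$ be the indicator of a random coset of a known subgroup of size $k$. The support has entropy $\log(N/k)$. A sample vanishes with probability $1-1/k$ and otherwise reveals at most one bit, so order $k\log(N/k)$ samples are needed. This is the description length under the marginal probabilities.
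\end{rem}

\subsection{Comparison with Weighted $\ell_p$ Recovery}

Given a support estimate $\widetilde T$ as in Theorem \ref{gmy}, take $\pi_i=\frac12\big(k/N+\min\{1,1/\rho\}1_{\{i\in\widetilde T\}}\big)$. This is a prior of order $k$, and
\[
L_\pi(T_0)\le(1-\alpha\rho)\,k\log\frac Nk+\alpha\rho k\log\max\{1,\rho\}+k\log2 .
\]
Fix $\rho$, $\delta$ and $F>1$, and let $\log k=o(\log N)$. For the standard ensembles, Theorem \ref{main}(i) gives $R(\hat x)\le F\,R(x_{T_0})$ from
\[
n=\frac{F\kappa}{F-1}\,\big(1-\alpha\rho+o(1)\big)\,k\log\frac Nk
\]
samples. The saving is proportional to the number of correct indices in $\widetilde T$. There is no threshold at $50\%$ accuracy, and the decoder does not need to know $\alpha$. A wrong estimate does little harm, since $L_\pi(T_0)\le k\log(2N/k)$ always. The error is controlled by the $\ell_2$ norm of the tail rather than its $\ell_p$ quasi-norm. On the other hand, Theorem \ref{gmy} holds for all signals and all bounded noise vectors at once, whereas Theorem \ref{main} holds with high probability for each signal.

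\subsection{Comparison with Gaussian Measurements}

Take the uniform prior $\pi_i=k/N$, a $k$-sparse signal, and cosine or Walsh--Hadamard samples. Let $k/N\to0$ with $\gamma=2k\log(N/k)/n<1$ fixed. Theorem \ref{main}(ii) gives, with probability tending to $1$,
\[
\|\hat x-x\|_2^2\le\Big(\frac{\gamma}{1-\gamma}+o(1)\Big)\nu^2+o(1)\|x\|_2^2 .
\]
By part (i), the last term can be removed when $\log k=o(\log N)$. The threshold $\gamma=1$ and the factor $\gamma/(1-\gamma)$ are the sparse limits of the phase transition \cite{DT} and of the noise sensitivity \cite{DMM} of $\ell_1$ methods for Gaussian matrices. Here they are attained with structured samples, and with no randomness in the support or the signs of $x$.

\section{The Decoders}

The decoders do not minimize a weighted norm. They alternate between updating the prior and updating the estimate. Each batch of samples may be far too small to locate any coefficient. However, if the estimate is poor and stays poor, then $m$ samples shorten the description of the true support by about $m/\kappa$ times the fraction of the residual energy that is still missing from $S$. Description lengths are nonnegative, so this cannot go on for long.

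Several ingredients are borrowed. Multiplicative updates with a logarithmic potential go back to Littlestone \cite{Lit}. Evidence is accumulated over successive residuals in the decoder of Joseph and Barron \cite{JB} for Gaussian dictionaries. The estimate is updated by hard thresholding \cite{BD}. Lemma \ref{null} is in the spirit of the method of mixtures for self-normalized sums \cite{PKL}, and the selection rule is a minimax median-of-means rule \cite{LL}. The idea of reusing samples by confining the iterates to a small fixed family is from \cite{NSW}, where it is implemented by random rounding.

Set
\[
\eta=\frac{\varepsilon}{20},\qquad \beta=\frac{\eta^2}{45},\qquad\tau=\frac{\eta^2}{400},\qquad M=\frac1\beta\Big(2+\frac{27B}{\beta\tau^2\eta^2}\Big).
\]

\begin{alg}[One round]\label{A1}
The input is a $2k$-sparse vector $z$, a prior $\pi$ of order $k$, and two fresh batches of $m$ and $m'=\lceil\eta m\rceil$ samples. Write $r^j=y^j-(a^j)^*z$.
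\begin{enumerate}
\item On the first batch compute $u=\frac1m\sum_ja^jr^j$, $\hat R=\frac1m\sum_j|r^j|^2$, and the scores
\[
s_i=\frac m\kappa\Big((1-\eta)\frac{|u_i|^2}{\hat R}-\frac\eta k\Big)_+\qquad(s_i=0\text{ if }\hat R=0).
\]
\item Put $\tilde\pi_i=\min\{1,\pi_ie^{s_i}\}$. If $\sum_i\tilde\pi_i>Mk$, \emph{reject} the update and put $\tilde\pi=\pi$.
\item Put $W=\{i:\tilde\pi_i=1\}\cup\supp z$. On the second batch compute $v=\frac1{m'}\sum_ja^jr^j$.
\item Return $\pi'=\tilde\pi/M$ and the vector $z'$ that keeps the $2k$ largest entries of $(z+v)_W$.
\end{enumerate}
\end{alg}

Note that $\pi'$ is again a prior of order $k$, and that $|W|\le(M+2)k$.

\medskip\noindent\textbf{Selection rule.} We are given a list of at most $q$ vectors, a level $\delta'$, and fresh samples. Split the samples into $\lceil8\log(q^2/\delta')\rceil$ equal groups, discarding any remainder. Let $\hat D(z,z')$ be a median of the group averages of $|y-a^*z|^2-|y-a^*z'|^2$. Return a $z$ in the list that minimizes $\max_{z'}\hat D(z,z')$.

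\begin{alg}[One pass]\label{A2}
The input is a $2k$-sparse vector $z_0$, a prior $\pi$ of order $k$, a level $\delta$, and $n$ samples. Put
\[
J=\log(2/\delta),\qquad T=\lceil3J/\eta\rceil,\qquad m=\lfloor(1-3\eta)n/T\rfloor .
\]
Starting from $(z_0,\pi)$, perform $T$ rounds, obtaining $z_1,\dots,z_T$ and a final prior $\hat\pi$. Use the remaining samples to select $\hat x$ from $z_0,\dots,z_T$ at level $\delta/2$. Return $(\hat x,\hat\pi)$.
\end{alg}

The decoder $\bigtriangleup_\pi^0$ is Algorithm \ref{A2} with $z_0=0$. To remove the dependence on $\|x\|_2$, we make several passes over the same samples.

\begin{alg}[The decoder $\bigtriangleup_\pi$]\label{A3}
Split the samples into groups I, II and III, where I and III have $\lceil\eta n\rceil$ samples each. Start with $U=\emptyset$ and repeat the following steps at most $k+1$ times.
\begin{enumerate}
\item Let $z^U$ be a least squares fit to group I among the vectors supported on $U$.
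\item Run Algorithm \ref{A2} on group II from $(z^U,\pi)$ at level $\delta_1=\delta/(10^6k^4)$. Record its output $\hat x^U$.
\item Let $\hat\xi=\max_{i\notin U}|\hat x^U_i|$, an empty maximum being $0$, and stop if $\hat\xi=0$. The numbers $|\hat x_i^U|$ cut $[\hat\xi/4,3\hat\xi/4]$ into at most $2k+1$ intervals. Let $\theta$ be the midpoint of a longest one. Replace $U$ by $\{i:|\hat x^U_i|>\theta\}$, and stop if this set has more than $k$ elements.
\end{enumerate}
Finally, use group III to select $\hat x$ from the recorded vectors at level $\delta/4$.
\end{alg}

Our upper bounds all follow from the next statement, which is proved in Section 6.

\begin{prop}\label{core}
In the setting of Theorem \ref{main}, let $n\ge C\mu k\log(1/\delta)$. Fix a $2k$-sparse $z_0$ and a set $S$ with $|S|\le k$. Let $(\hat x,\hat\pi)$ be the output of Algorithm \ref{A2}, and put
\[
\Gamma=\frac\kappa n\big(L_\pi(S)-L_{\hat\pi}(S)\big).
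\]
Then $\Gamma\ge-\eta$ always. With probability at least $1-\delta$,
\begin{equation}\label{dich}
R(\hat x)\le\delta R(z_0)\qquad\text{or}\qquad 1-\frac{R(x_S)}{R(\hat x)}\le\Gamma+13\eta .
\end{equation}
\end{prop}

\section{Stylized Applications}

The audio experiment of \cite{GMY} builds its support estimate from a low-frequency band and from the previous block. We give a guarantee for each kind of information.

\subsection{Low Frequencies}

Number the frequencies $i=1,\dots,N$. The vector $\pi_i=\min\{1,(k/2i)^2\}$ is a prior of order $k$, and
\[
L_\pi(S)=2\sum_{i\in S}\log\max\{1,2i/k\}.
\]
Thus no cutoff frequency has to be chosen. Each coefficient costs a number of samples that grows with the logarithm of its own frequency, and the bound of Theorem \ref{main} does not depend on $N$.

\subsection{Successive Blocks}

Let $x^1,\dots,x^P$ be fixed signals, each observed through $n$ fresh samples, and let $R_b$ be the error function of block $b$. Start with the uniform prior $\pi^1_i=k/N$. In block $b$, run Algorithm \ref{A2} from $(0,\pi^b)$ to get $(\hat x^b,\hat\pi^b)$, and put $\pi_i^{b+1}=\frac12(\hat\pi_i^b+k/N)$. This mixing step is the fixed-share update of \cite{HW}.

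\begin{cor}\label{blocks}
In the setting of Theorem \ref{main}, let $n\ge C\mu k\log(1/\delta)$. Fix sets $S_1,\dots,S_P$ of size at most $k$. Put $S_0=\emptyset$, $s=\frac1P\sum_b|S_b\setminus S_{b-1}|$, and
\[
g_b=\Big(1-\frac{\max\{R_b(x^b_{S_b}),\,\delta R_b(0)\}}{R_b(\hat x^b)}\Big)_+\qquad(g_b=0\text{ if }R_b(\hat x^b)=0).
\]
Then
\[
\frac1P\sum_{b=1}^P\E g_b\le\frac{\kappa s\log(N/k)}n+\varepsilon+\delta .
\]
\end{cor}

\begin{proof}
Let $\Gamma_b$ be the quantity $\Gamma$ for block $b$ and the set $S_b$. We have $g_b\le1$ and $\Gamma_b+13\eta\ge0$. Proposition \ref{core}, applied conditionally on the past, therefore gives $\E g_b\le\E\Gamma_b+13\eta+\delta$. The mixing step gives
\[
L_{\pi^{b+1}}(S_{b+1})\le L_{\hat\pi^b}(S_b)+|S_{b+1}\setminus S_b|\log(N/k)+k\log2 .
\]
Telescoping yields $\frac1P\sum_b\Gamma_b\le\kappa(s\log(N/k)+k\log2)/n$. Finally, $\kappa k\log2/n\le\eta$.
\end{proof}

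The relative excess error is thus small on average when $n$ is a large multiple of $\mu(k+s\log(N/k))$. The stability theorems reviewed in \cite{VZ} control every block, but they assume an accurate first block and sufficiently fast growth of new coefficients. Corollary \ref{blocks} controls the average and needs neither assumption.

\section{Proof of Theorem \ref{main}}

In this section $\|\cdot\|$ is the Euclidean norm. Until Section 6.4 we fix $S$ with $|S|\le k$ and write $R_*=R(x_S)$. We have $M=O(B\eta^{-10})$ and $T=O(\eta^{-1}\log(1/\delta))$. Hence, for $C_0$ large, the hypothesis $n\ge C\mu k\log(1/\delta)$ implies
\begin{equation}\label{msize}
m\ge\frac{104\,M\mu k}{\beta\eta^3}\qquad\text{and}\qquad(1-4\eta)n\le mT\le n .
\end{equation}
The rounds use at most $(1+2\eta)mT\le(1-\eta)n$ samples, which leaves at least $\eta n$ for the selection.

\subsection{One Round}

Fix the input $(z,\pi)$ of Algorithm \ref{A1}. Put $h=x-z$, $r=y-a^*z$ and $R=R(z)$. Then
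\begin{equation}\label{moments}
\E\,ar=h,\qquad\E\hat R=R,\qquad\E|u_i-h_i|^2\le\frac{\mu R}m,\qquad\E|v_i-h_i|^2\le\frac{\mu R}{\eta m}.
\end{equation}
We first show that the update is rarely rejected. This is the only use of Definition \ref{type}.

\begin{lem}\label{null}
Suppose that $R>0$, and let $\mathcal E$ be the event $\eta R/8\le\hat R\le R/\beta$. The probability that $\mathcal E$ occurs and the update is rejected is at most $\beta$.
\end{lem}

\begin{proof}
The scores are invariant under scaling of $r$, so assume $R=1$. For $\zeta\in\C$ define
\[
Z_i(\zeta)=\exp\Big(m\re(\bar\zeta u_i)-\frac{\kappa m}4|\zeta|^2\hat R\Big).
\]
The samples are independent, so $\E Z_i(\zeta)\le\exp(m\Delta_i(\bar\zeta r))$.

Let $\zeta_0^2=4\eta\beta/(\kappa^2k)$. For each $l\ge0$, choose inside the annulus $2^l\zeta_0\le|\zeta|\le2^{l+1}\zeta_0$ a net of mesh $\frac12\sqrt\eta\,2^l\zeta_0$. By comparing areas, it can be chosen with at most $(1+8/\sqrt\eta)^2\le81/\eta$ points. The union $\mathcal G$ of these nets satisfies
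\[
\Sigma:=\sum_{\zeta\in\mathcal G}|\zeta|^{-2}\le\frac{81}\eta\cdot\frac{4}{3\zeta_0^2}=\frac{27\kappa^2k}{\beta\eta^2}.
\]

Suppose that $\mathcal E$ occurs and $s_i>0$. Put $\zeta_*=2u_i/(\kappa\hat R)$. From $|u_i|^2>\eta\hat R/k$ and $\hat R\le1/\beta$ we get $|\zeta_*|>\zeta_0$. So some $\zeta\in\mathcal G$ has $|\zeta-\zeta_*|^2\le\eta|\zeta_*|^2/4$ and $|\zeta|\le2|\zeta_*|$. Now
\[
\log Z_i(\zeta)=\frac{\kappa m\hat R}4\big(|\zeta_*|^2-|\zeta-\zeta_*|^2\big)\qquad\text{and}\qquad s_i\le(1-\eta)\frac{\kappa m\hat R}4|\zeta_*|^2 .
\]
Since $\hat R\ge\eta/8$, it follows that
\[
\log Z_i(\zeta)-s_i\ge\frac{3\eta^2}{512}\kappa m|\zeta|^2\ge2\tau\kappa m|\zeta|^2 .
\]
Therefore, on $\mathcal E$ and for every $i$,
\begin{equation}\label{mixture}
e^{s_i}\le1+\sum_{\zeta\in\mathcal G}Z_i(\zeta)e^{-2\tau\kappa m|\zeta|^2}.
\end{equation}

Call $i$ \emph{exceptional} if $\Delta_i(\bar\zeta r)>\tau\kappa|\zeta|^2$ for some $\zeta\in\mathcal G$. This notion depends on the law of $(a,r)$ and not on the batch. Since $\sum_i\Delta_i(\bar\zeta r)^2\le B|\zeta|^2$ for each $\zeta$, there are at most $B\Sigma/(\tau\kappa)^2$ exceptional indices. For any other index, \eqref{mixture} and \eqref{msize} give
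\[
\E[e^{s_i}1_{\mathcal E}]\le1+\sum_{\zeta\in\mathcal G}e^{-\tau\kappa m|\zeta|^2}\le1+\frac{\Sigma}{\tau\kappa m}\le2 .
\]
Bounding each exceptional term by $1$, we obtain
\[
\E\Big[1_{\mathcal E}\sum_i\min\{1,\pi_ie^{s_i}\}\Big]\le2k+\frac{27Bk}{\beta\tau^2\eta^2}=\beta Mk .
\]
Markov's inequality finishes the proof.
\end{proof}

The next lemma is deterministic. It matters that its first two terms have coefficient $1$.

\begin{lem}\label{thresh}
With $d=(v-h)_W$, we have $R(z')\le R_*+\|h_{S\setminus W}\|^2+4\|d\|^2$.
\end{lem}

\begin{proof}
Put $w=(z+v)_W=x_W+d$. Since $W\supseteq\supp z$, we have $h_{S\setminus W}=x_{S\setminus W}$. If $|W|\le2k$, then $z'=w$ and $\|x-z'\|^2=\|x_{W^c}\|^2+\|d\|^2$, which gives the claim.

Otherwise let $K\subset W$ be the $2k$ indices that are kept. Put $K_-=(S\cap W)\setminus K$ and $K_+=K\setminus S$. Then $|K_+|\ge k+|K_-|\ge2|K_-|$. Each entry of $w$ on $K_+$ is at least as large as each entry on $K_-$, so $\|w_{K_-}\|^2\le\frac12\|w_{K_+}\|^2$. Thus
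\[
\|x_{K_-}\|\le\frac{\|x_{K_+}\|+\|d_{K_+}\|}{\sqrt2}+\|d_{K_-}\|\le\frac{\|x_{K_+}\|}{\sqrt2}+\sqrt{\tfrac32}\,\|d\| ,
\]
and hence $\|x_{K_-}\|^2\le\|x_{K_+}\|^2+3\|d\|^2$. Insert this in the identity
\[
\|x-z'\|^2=\|d_K\|^2+\|x_{S^c}\|^2-\|x_{K_+}\|^2+\|x_{K_-}\|^2+\|x_{S\setminus W}\|^2 .\qedhere
\]
\end{proof}

Define the \emph{gain} of the round by
\[
G=\frac\kappa m\big(L_\pi(S)-L_{\pi'}(S)\big).
\]
Since $\pi'\ge\pi/M$, \eqref{msize} shows that always
\begin{equation}\label{always}
G\ge-\frac{\kappa k\log M}m\ge-\eta .
\end{equation}
Call the round \emph{active} if $R>0$ and $R_*\le(1-\eta)R$.

\begin{lem}\label{round}
In an active round, $\E R(z')\le3R$. Moreover, there is an event of probability at least $1-5\beta$, on which we call the round \emph{good}, where $\hat R>0$ and
\begin{equation}\label{gain}
G\ge(1-\eta)^2\,\frac{R(z')-R_*}{\hat R}-3\eta .
\end{equation}
\end{lem}

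\begin{proof}
The set $W$ is independent of the second batch. So \eqref{moments} and \eqref{msize} give
\[
\E\|d\|^2\le\frac{(M+2)\mu kR}{\eta m}\le\frac R4 .
\]
As $R_*\le R$ and $\|h\|^2\le R$, Lemma \ref{thresh} yields $\E R(z')\le3R$.

Next we bound $\hat R$ from below. Let $S'=S\cup\supp z$, so $|S'|\le3k$. Outside $S'$ we have $h=x$, whence $\|h_{S'}\|^2\ge R-R_*\ge\eta R$. The variable $\phi=a^*h_{S'}/\|h_{S'}\|$ satisfies
\[
|\phi|^2\le3\mu k,\qquad\E|\phi|^2=1,\qquad\E\,\bar\phi r=\|h_{S'}\|\ge\sqrt{\eta R}.
\]
By Chebyshev's inequality, outside an event of probability $12\mu k/(\eta m)+3\mu k/m\le\beta$, the batch average of $\bar\phi r$ has modulus at least $\frac12\sqrt{\eta R}$ and that of $|\phi|^2$ is at most $2$. The Cauchy--Schwarz inequality then gives $\hat R\ge\eta R/8$.

By Markov's inequality, each of the bounds
\[
\hat R\le\frac R\beta,\qquad\|(u-h)_S\|^2\le\frac{\mu kR}{\beta m},\qquad\|d\|^2\le\frac{(M+2)\mu kR}{\beta\eta m}
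\]
fails with probability at most $\beta$. By Lemma \ref{null}, with probability at least $1-5\beta$ all four bounds hold and the update is not rejected. On this event \eqref{msize} gives
\[
\eta^{-1}\|(u-h)_S\|^2+4\|d\|^2\le\frac{(4M+9)\mu kR}{\beta\eta m}\le\frac{\eta^2R}8\le\eta\hat R .
\]
Using $\|w+w'\|^2\ge(1-\eta)\|w\|^2-\eta^{-1}\|w'\|^2$ and then Lemma \ref{thresh}, we get
\[
\|u_{S\setminus W}\|^2\ge(1-\eta)\|h_{S\setminus W}\|^2-\eta^{-1}\|(u-h)_S\|^2\ge(1-\eta)\big(R(z')-R_*\big)-\eta\hat R .
\]
For $i\in S\setminus W$ we have $\tilde\pi_i=\pi_ie^{s_i}$, and for all other $i$ we have $\tilde\pi_i\ge\pi_i$. Therefore
\[
G\ge\frac\kappa m\sum_{i\in S\setminus W}s_i-\eta\ge(1-\eta)\frac{\|u_{S\setminus W}\|^2}{\hat R}-2\eta .
\]
The last two displays imply \eqref{gain}.
\end{proof}

\subsection{Selection}

\begin{lem}\label{select}
Fix a list of at most $q$ vectors, each $2k$-sparse, and let $\delta'\le\frac12$. Suppose that the selection rule receives at least $C'\eta^{-2}\mu k\log(q/\delta')$ samples, where $C'$ is a large absolute constant. Then with probability at least $1-\delta'$ its output $\hat z$ satisfies $R(\hat z)\le(1+\eta)\min_zR(z)$, the minimum being over the list.
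\end{lem}

\begin{proof}
Let $z,z'$ have residuals $r,r'$. Then
\[
\big||r|^2-|r'|^2\big|\le\sqrt{4\mu k}\,\|z-z'\|\,(|r|+|r'|)\qquad\text{and}\qquad\|z-z'\|^2\le2\big(R(z)+R(z')\big).
\]
So $|r|^2-|r'|^2$ has mean $R(z)-R(z')$ and variance at most $16\mu k(R(z)+R(z'))^2$. Put $\sigma=\eta/8$. Each group has at least $64\mu k/\sigma^2$ samples, so with probability at least $3/4$ its average is within $\sigma(R(z)+R(z'))$ of the mean. By Hoeffding's inequality and a union bound, with probability at least $1-\delta'$ the same is true of $\hat D(z,z')$ for all pairs.

Let $z^\circ$ minimize $R$ on the list. Then $\max_{z'}\hat D(z^\circ,z')\le2\sigma R(z^\circ)$, and so
\[
(1-\sigma)R(\hat z)-(1+\sigma)R(z^\circ)\le\hat D(\hat z,z^\circ)\le2\sigma R(z^\circ).
\]
It remains to note that $(1+3\sigma)/(1-\sigma)\le1+\eta$.
\end{proof}

\subsection{Proof of Proposition \ref{core} and of Part (ii)}

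Write $R_t=R(z_t)$, and let $G_t$ and $\hat R_t$ belong to the round leading from $z_{t-1}$ to $z_t$. Then $\Gamma=\frac mn\sum_{t=1}^TG_t$, so \eqref{always} gives $\Gamma\ge-\eta$.

The residuals have only two moments, so $\hat R_t$ need not be close to $R_{t-1}$. We control a product of ratios instead. Define
\[
Y_t=\begin{cases}\hat R_t/R_{t-1}&\text{if round $t$ is active and good},\\ \exp(1)\,R_t/R_{t-1}&\text{if it is active and not good},\\ 1&\text{if it is not active}.\end{cases}
\]
By \eqref{moments}, Lemma \ref{round} and the Cauchy--Schwarz inequality, the conditional expectation of $\sqrt{Y_t}$ given the earlier rounds is at most $1+\sqrt{3\exp(1)\cdot5\beta}\le1+\eta$. Markov's inequality shows that, with probability at least $1-e^{-J}=1-\delta/2$,
\begin{equation}\label{product}
\prod_{t=1}^TY_t\le\exp(2\eta T+2J).
\end{equation}
Let $R_{\min}=\min_{0\le t\le T}R_t$. By Lemma \ref{select}, $R(\hat x)\le(1+\eta)R_{\min}$ with probability at least $1-\delta/2$. Assume that both events occur.

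If $R_{\min}\le e^{-J}R_0$, then the first alternative of \eqref{dich} holds. So let $R_{\min}>e^{-J}R_0$, and put $g=1-R_*/R_{\min}\le1$. We claim that
\begin{equation}\label{gbound}
g_+\le\Gamma+12\eta .
\end{equation}
This is clear if $g<\eta$. If $g\ge\eta$, then every round is active and $R_t-R_*\ge gR_t$ for all $t$. Every round then satisfies
\[
G_t+3\eta\ge(1-\eta)^2g\Big(1+\log\frac{R_t}{R_{t-1}}-\log Y_t\Big).
\]
For a good round this follows from \eqref{gain} and $R_t/\hat R_t\ge1+\log(R_t/\hat R_t)$. For any other round the right side vanishes, and \eqref{always} applies. We sum over $t$ and use \eqref{product}, $\log(R_T/R_0)\ge-J$ and $3J\le\eta T$. This gives
\[
\sum_{t=1}^TG_t+3\eta T\ge(1-\eta)^2g\,(T-2\eta T-3J)\ge(1-5\eta)gT\ge(g-5\eta)T .
\]
By \eqref{msize}, $\Gamma\ge\frac{mT}n(g-8\eta)\ge g-12\eta$, which is \eqref{gbound}. Finally,
\[
1-\frac{R_*}{R(\hat x)}\le1-\frac{1-g}{1+\eta}\le g_++\eta\le\Gamma+13\eta .
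\]
This proves Proposition \ref{core}.

Since $L_{\hat\pi}(S)\ge0$, we have $\Gamma\le\kappa L_\pi(S)/n$. Part (ii) of Theorem \ref{main} follows by taking $z_0=0$ and a set $S$ that attains the minimum in \eqref{Omega}. This set does not depend on the samples.

\subsection{Proof of Part (i)}

Let $n_1=\lceil\eta n\rceil$ and $n_2\ge(1-3\eta)n$ be the sizes of groups I and II. Define
\[
\Omega_1=\min_S\frac{R(x_S)}{1-13\eta-\kappa L_\pi(S)/n_2},
\]
again over $|S|\le k$ with positive denominator. If $\kappa L_\pi(S)\le n$, then $\kappa L_\pi(S)/n_2\le\kappa L_\pi(S)/n+4\eta$. Also $(1+\eta)/c\le1/(c-\eta)$ for $\eta<c\le1$. Hence $(1+\eta)\Omega_1\le\Omega$. Group III is independent of the recorded vectors. By Lemma \ref{select}, it suffices to show that with probability at least $1-3\delta/4$ some recorded vector has $R(\hat x^U)\le\Omega_1$.

Let $\mathcal U$ be the family of sets $\{i:|x_i|>\theta\}$, $\theta>0$, that have at most $k$ elements. It is a deterministic chain, contains $\emptyset$, and has at most $k+1$ members. We first control steps 1 and 2 for all $U\in\mathcal U$, and then show that the algorithm stays in $\mathcal U$ until it succeeds.

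The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} implies the following. If $X_1,\dots,X_{n_1}$ are independent positive semidefinite matrices of dimension at most $k$, with $\E X_j=I$ and operator norm at most $\Lambda$, then
\[
\Prob\Big(\lambda_{\min}\Big(\frac1{n_1}\sum_jX_j\Big)\le\frac12\Big)\le k\,e^{-n_1/(8\Lambda)} .
\]
Apply it with $\Lambda=\mu k$ to the matrices $a^j(a^j)^*$ of group I, restricted to the largest member of $\mathcal U$. With probability at least $1-\delta/4$, the normal equations then give
\[
\|z^U-x_U\|\le2\Big\|\frac1{n_1}\sum_j(a^j)_U\big(y^j-(a^j)^*x_U\big)\Big\|\qquad\text{for all }U\in\mathcal U .
\]
The average on the right is centered, and its second moment is at most $\mu kR(x_U)/n_1\le R(x_U)$. By Markov's inequality and a union bound, outside a further event of probability $\delta/4$,
\[
R(z^U)=R(x_U)+\|z^U-x_U\|^2\le\frac{33k}\delta R(x_U)\qquad\text{for all }U\in\mathcal U .
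\]
The vectors $z^U$, $U\in\mathcal U$, are independent of group II. Also $\log(1/\delta_1)=O(\log(k/\delta))$. So, after increasing $C_0$ by an absolute factor, Proposition \ref{core} applies to each of them. Outside a further event of probability $(k+1)\delta_1\le\delta/4$,
\begin{equation}\label{allU}
R(\hat x^U)\le\max\big\{\Omega_1,\ 10^{-4}k^{-3}R(x_U)\big\}\qquad\text{for all }U\in\mathcal U .
\end{equation}

Assume \eqref{allU}. Suppose that the current set $U$ lies in $\mathcal U$ and that $R(\hat x^U)>\Omega_1$. Let $S$ attain $\Omega_1$. Then
\[
R(x_S)\le\Omega_1<R(\hat x^U)\le10^{-4}k^{-3}R(x_U).
\]
Put $\xi=\max_{i\notin U}|x_i|$. Since $R(x_U)\le R(x_S)+k\xi^2$, we get $0<R(x_U)\le2k\xi^2$. Consequently
\[
\|\hat x^U-x\|\le\frac{\xi}{70k}\qquad\text{and}\qquad\|x_{S^c}\|\le\frac\xi{70k}.
\]
In particular $|\hat\xi-\xi|\le\xi/70$. The threshold $\theta$ of step 3 is at distance at least $\hat\xi/(8k+4)>\xi/(70k)$ from every $|\hat x^U_i|$. The new set is therefore exactly $\{i:|x_i|>\theta\}$. It is contained in $S$ because $\theta>\xi/70$, and it strictly contains $U$ because $\theta<\xi$.

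Thus the algorithm continues with a strictly larger member of $\mathcal U$. This can happen at most $k$ times, so one of the at most $k+1$ recorded vectors satisfies $R(\hat x^U)\le\Omega_1$. \qed

\section{Proofs of Proposition \ref{types} and Theorem \ref{optimal}}

\subsection{Proof of Proposition \ref{types}}

(i) Put $w=\sqrt\mu\,|f|$ and $X=\re(a_if)\in[-w,w]$. By convexity, $e^X\le\cosh w+X\,w^{-1}\sinh w$. Both $\cosh w$ and $w^{-1}\sinh w$ are at most $e^{w^2/2}$. Hence
\[
e^{X-w^2/2}\le1+\re(a_i\tilde f),\qquad\text{where}\quad\tilde f=f\,e^{-w^2/2}\,w^{-1}\sinh w,\quad|\tilde f|\le|f| .
\]
For $\kappa=2\mu$ we have $\kappa|f|^2/4=w^2/2$, so $\Delta_i(f)\le|\E\,a_i\tilde f|$. The variable $\tilde f$ does not depend on $i$, and Bessel's inequality gives the claim.

(ii) For $s\ge0$ and $|\chi|=1$ we have the expansion
\[
e^{s\re\chi}=\sum_{l\in\Z}I_{|l|}(s)\chi^l,\qquad I_l(s)=\sum_{j\ge0}\frac{(s/2)^{2j+l}}{j!\,(j+l)!}.
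\]
The series shows that $I_0(s)\le\min\{e^{s^2/4},e^s\}$ and $I_l(s)\le I_0(s)(s/2)^l/l!$. For $l\ge1$ it follows that
\[
e^{-s^2/4}I_l(s)\le2^{-l}s\,e^{2s-s^2/4}\le e^42^{-l}s .
\]
Put $f_l=e^{-|f|^2/4}I_{|l|}(|f|)(f/|f|)^l$ for $l\ne0$, with $f_l=0$ where $f=0$. The term $l=0$ of the expansion contributes at most $1$. So for $\kappa=1$,
\begin{equation}\label{harm}
\Delta_i(f)\le\sum_{l\ne0}|\E\,a_i^lf_l|,\qquad|f_l|\le e^42^{-|l|}|f| .
\end{equation}
Here the power $a_i^l$ is again a character, and the map $i\mapsto li$ is at most $|l|^d$-to-one. Bessel's inequality gives $\sum_i|\E\,a_i^lf_l|^2\le|l|^d\,\E|f_l|^2$. By the triangle inequality in $\ell_2$, we can take $B_d=\big(2e^4\sum_{l\ge1}l^{d/2}2^{-l}\big)^2$.

(iii) For $i\ge1$ write $a_i=\sqrt2\re\chi_i$, where $\chi_i=\exp\big(\sqrt{-1}\,\pi i(2t+1)/(2N)\big)$. With $\tilde f=\sqrt2\re f$,
\[
\re(a_if)-\tfrac12|f|^2\le\re(\chi_i\tilde f)-\tfrac14|\tilde f|^2 .
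\]
So for $\kappa=2$ the bound \eqref{harm} holds with $\chi_i$ and $\tilde f$ in place of $a_i$ and $f$ on the right. Up to a constant phase, $\chi_i^l$ is the character $li$ of $\Z_{2N}$, and $t$ is uniform on half of that group. Parseval's identity on $\Z_{2N}$, applied to $\E[\psi\mid t]$ extended by zero, gives $\sum_i|\E\,\chi_i^l\psi|^2\le2|l|\,\E|\psi|^2$ for every $\psi$. We conclude as in (ii). For the remaining coordinate $a_0=1$, the argument of (i) with $w=|f|$ gives $\Delta_0(f)^2\le\E|f|^2$. \qed

\subsection{Proof of Theorem \ref{optimal}}

(i) We place every coefficient just below its own detection threshold, as in the classical lower bounds for sparse estimation \cite{DJHS,SC}. A decoder can ignore samples, so we may increase $n$ and assume that $\kappa H/n\to\gamma\in(F-1,\infty)$. Choose $\lambda\in(0,1)$ with $\lambda\gamma>F-1$. Put
\[
\ell_i=\log(1/\pi_i),\qquad c_i^2=\lambda\kappa\ell_i/n .
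\]
Then $\|x\|_2^2=\lambda\kappa L_\pi(S)/n\to\lambda\gamma$ in probability. Let the noise be independent of everything else, real standard Gaussian if $\kappa=2$ and circular complex Gaussian of variance $1$ if $\kappa=1$. In both cases its density at $w$ is proportional to $\exp(-|w|^2/\kappa)$.

Let $p_i$ be the conditional probability that $i\in S$, given the samples and $S\setminus\{i\}$. Suppose that $\pi_i<1$. Conditionally on $i\in S$,
\[
\log\frac{p_i}{1-p_i}=-\ell_i-\log(1-\pi_i)+D_i+\sqrt{2D_i}\,Z,\qquad D_i=\lambda\ell_i\cdot\frac1n\sum_j|a^j_i|^2,
\]
where $Z$ is standard normal. The last average has mean $1$ and variance at most $\mu/n$. Since $\lambda<1$, we conclude that $\E[p_i\mid i\in S]\to0$, uniformly over the indices with $\ell_i\ge\sqrt{H/\bar k}$. The other indices contribute at most $\sqrt{H\bar k}=o(H)$ to $\sum_i\pi_i\ell_i$. Let $\bar x$ be the conditional expectation of $x$ given the samples. Jensen's inequality and $\E p_i^2=\pi_i\,\E[p_i\mid i\in S]$ give
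\[
\E\|\bar x\|_2^2\le\sum_ic_i^2\,\E p_i^2=\frac{\lambda\kappa}n\sum_i\pi_i\ell_i\,\E[p_i\mid i\in S]\longrightarrow0 .
\]

For any decoder, put $w_i=|\hat x_i|/\|\hat x\|_2$, with $w=0$ if $\hat x=0$. Then $\langle w,x\rangle\ge0$ and $\E\langle w,x\rangle=\E\langle w,\bar x\rangle\to0$. So $\langle w,x\rangle\to0$ in probability. Comparing with the distance from $x$ to the line spanned by $\hat x$, we get
\[
R(\hat x)\ge1+\|x\|_2^2-\langle w,x\rangle^2 .
\]
The right side tends to $1+\lambda\gamma>F$ in probability, while $R(x_S)=1$.

(ii) Put $k=\min\{N,\lceil2\bar k\rceil\}$, and fix $\varepsilon\in(0,\frac12)$ with $\limsup\kappa H/n<1-1/F-\varepsilon$. With probability tending to $1$, we have $|S|\le k$ and $1-\varepsilon-\kappa L_\pi(S)/n\ge1/F$. In that case $\Omega\le F\,R(x_S)$. Now condition on $S$ and $x$. Since $n/k\to\infty$, Theorem \ref{main}(ii) applies with some $\delta\to0$. If $H/(\bar k\log\bar k)\to\infty$, then Theorem \ref{main}(i) applies with $\delta=1/k$. \qed

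\begin{thebibliography}{99}\small

\bibitem{BW} B. Bah and R. Ward, The sample complexity of weighted sparse approximation, arXiv:1507.06736.

\bibitem{BD} T. Blumensath and M. E. Davies, Iterative hard thresholding for compressed sensing, \emph{Appl. Comput. Harmon. Anal.} 27 (2009).

\bibitem{CP} E. J. Cand\`es and Y. Plan, A probabilistic and RIPless theory of compressed sensing, \emph{IEEE Trans. Inform. Theory} 57 (2011); arXiv:1011.3854.

\bibitem{CL} M. Cheraghchi and J. Lyu, A nonadaptive sparse Fourier transform in every dimension, arXiv:2611.25334.

\bibitem{PKL} V. H. de la Pe\~na, M. J. Klass and T. L. Lai, Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws, \emph{Ann. Probab.} 32 (2004).

\bibitem{DJHS} D. L. Donoho, I. M. Johnstone, J. C. Hoch and A. S. Stern, Maximum entropy and the nearly black object, \emph{J. Roy. Statist. Soc. Ser. B} 54 (1992).

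\bibitem{DMM} D. L. Donoho, A. Maleki and A. Montanari, The noise-sensitivity phase transition in compressed sensing, \emph{IEEE Trans. Inform. Theory} 57 (2011).

\bibitem{DT} D. L. Donoho and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, \emph{J. Amer. Math. Soc.} 22 (2009).

\bibitem{FMSY} M. P. Friedlander, H. Mansour, R. Saab and \"O. Y{\i}lmaz, Recovering compressively sampled signals using partial support information, \emph{IEEE Trans. Inform. Theory} 58 (2012); arXiv:1010.4612.

\bibitem{GMY} N. Ghadermarzy, H. Mansour and \"O. Y{\i}lmaz, Non-convex compressed sensing using partial support information, arXiv:1311.3773.

\bibitem{HR} I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, \emph{Proc. SODA}, 2016.

\bibitem{HW} M. Herbster and M. K. Warmuth, Tracking the best expert, \emph{Machine Learning} 32 (1998).

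\bibitem{IK} P. Indyk and M. Kapralov, Sample-optimal Fourier sampling in any constant dimension, \emph{Proc. FOCS}, 2014; arXiv:1403.5804.

\bibitem{JB} A. Joseph and A. R. Barron, Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$, \emph{IEEE Trans. Inform. Theory} 60 (2014).

\bibitem{KXAH} M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, Analyzing weighted $\ell_1$ minimization for sparse recovery with nonuniform sparse models, \emph{IEEE Trans. Signal Process.} 59 (2011).

\bibitem{LL} G. Lecu\'e and M. Lerasle, Robust machine learning by median-of-means: theory and practice, \emph{Ann. Statist.} 48 (2020).

\bibitem{Lit} N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, \emph{Machine Learning} 2 (1988).

\bibitem{MS} H. Mansour and R. Saab, Recovery analysis for weighted $\ell_1$-minimization using a null space property, arXiv:1412.1565.

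\bibitem{NSW} V. Nakos, Z. Song and Z. Wang, (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless, \emph{Proc. FOCS}, 2019; arXiv:1909.11123.

\bibitem{RW} H. Rauhut and R. Ward, Interpolation via weighted $\ell_1$ minimization, \emph{Appl. Comput. Harmon. Anal.} 40 (2016).

\bibitem{SC} W. Su and E. J. Cand\`es, SLOPE is adaptive to unknown sparsity and asymptotically minimax, \emph{Ann. Statist.} 44 (2016).

\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012).

\bibitem{VL} N. Vaswani and W. Lu, Modified-CS: modifying compressive sensing for problems with partially known support, \emph{IEEE Trans. Signal Process.} 58 (2010).

\bibitem{VZ} N. Vaswani and J. Zhan, Recursive recovery of sparse signal sequences from compressive measurements: a review, arXiv:1602.04518.

\end{thebibliography}

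\end{document}
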